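# The non-stochastic multi-armed bandit problem without a second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial bandit problem, a player repeatedly picks one of $K$ actions and sees only the reward of that action. The main theorem of Auer, Cesa-Bianchi, Freund and Schapire bounds the expected regret of their algorithm **Exp3** by $(e-1)\gamma G_{\max}+(K\ln K)/\gamma$, where $\gamma$ is the exploration rate and $G_{\max}$ is the return of the best action. Their proof and its textbook successors expand an exponential to second order and then control the second moment of the reward estimates.

We give a proof that needs neither step. In each trial, the logarithm of the total weight grows by at most a fixed multiple of the reward just collected. This takes one line to check, using no fact of analysis beyond $1+u\le e^u$. Summing over trials proves the theorem for the unchanged algorithm, for every $\gamma\in(0,1]$, with $1$ in place of $e-1$. The same line gives the bounds of Auer et al. for expert advice and for sequences of actions.

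**Keywords:** adversarial bandit problem, exponential weights

**AMS subject classification:** 68Q32, 68T05

## 1 Introduction

A gambler faces $K$ slot machines and may play one of them in each of $T$ trials. Since he learns nothing about the machines he leaves alone, he has to spend some trials on machines that look inferior. Robbins [13] studied this problem for rewards drawn from fixed distributions. Auer, Cesa-Bianchi, Freund and Schapire [3] showed that the gambler can nearly match the best machine even when the rewards are arbitrary numbers in $[0,1]$.

Their algorithm **Exp3** explores uniformly with probability $\gamma$ and otherwise follows exponential weights. Their main theorem [3, Theorem 3.1], on whose proof their other upper bounds are modeled, states that

$$G_{\max}-\mathbf E[G_{\mathbf{Exp3}}]\le (e-1)\gamma G_{\max}+\frac{K\ln K}{\gamma}\qquad\text{for all }\gamma\in(0,1]. \tag{1}$$

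Here $G_{\max}$ and $G_{\mathbf{Exp3}}$ are the returns of the best machine and of the algorithm. Tuning $\gamma$ makes the regret per trial $O(T^{-1/2})$. The purpose of this paper is to give a simpler proof of (1).

The simplest earlier analysis we know is the one in the textbooks (see [5, Section 3.1], [9, Chapter 11] and [12]). It changes the algorithm, estimating losses instead of rewards and dropping uniform exploration. It has four steps:

1. Telescope the logarithm of the total weight, using $\ln u\le u-1$, and compare the total with a single weight.
2. Bound the exponential by a quadratic, and identify the linear term with the player's loss.
3. Bound the quadratic term by computing the second moments of the estimates.
4. Use the unbiasedness of the estimates.

The result is $\sqrt{2TK\ln K}$. This has a better constant than ours in terms of $T$, but it concerns another algorithm and does not scale with $G_{\max}$, so it does not give (1). The proof in [3] has the same four steps. It must also check that the exponent lies in the range of the quadratic bound, and charge the accumulated quadratic terms to $G_{\max}$.

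Our proof (see Theorem 3.1) keeps steps 1 and 4. It replaces everything else by a second use of the inequality already needed in step 1. The observation is that the share of the total weight held by the played action is proportional to $p-\gamma/K$, where $p$ is the probability of playing it. The term $-\gamma/K$ is discarded in [3], between Eqs. (6) and (7) there. If it is kept, it cancels the whole nonlinear part of the exponential. There is then no error term to estimate.

Section 3 contains the complete proof. The remaining sections are not needed for it and show that the simplification carries over. Sections 4 and 5 use variants of **Exp3**, different from those in [3], to obtain bounds that hold at every horizon or with high probability. Sections 6 and 7 prove Theorems 7.1 and 8.1 of [3] for the original algorithms. We do not revisit the lower bound of [3].

The closest earlier work is by Audibert and Bubeck [2] (see also [1, Appendix F]), who analyze **Exp3** within a general family of implicitly normalized forecasters. As we recall it, their analysis already lowers the coefficient $e-1$ to $1$, so we claim the argument and not the constant. They also introduced logarithmic reward estimates, which correspond to equality in the last inequality of our one-trial bound. We borrow these estimates in Section 5. Neu [11] simplified the high-probability analysis for losses, but his proof retains the second-order term. We have not found the argument of Section 3 in the literature. The use of the total weight as a potential goes back to Littlestone and Warmuth [10] and Freund and Schapire [6], and steps 1 and 4 are taken directly from [3].

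## 2 Notation and terminology

There are $K$ actions. Before play begins, each action $j$ is assigned a reward $x_j(t)\in[0,1]$ for each trial $t=1,2,\dots$. In trial $t$ the player draws an action $i_t$ from a distribution $p_1(t),\dots,p_K(t)$ determined by its past observations, and then observes $x_{i_t}(t)$.

For a horizon $T\ge1$, the *returns* of an algorithm $A$, of action $j$, and of the best action are

$$G_A=\sum_{t=1}^T x_{i_t}(t),\qquad G_j=\sum_{t=1}^T x_j(t),\qquad G_{\max}=\max_j G_j .$$

As in [3], the difference $G_{\max}-G_A$ is called the *weak regret*. Probabilities and expectations refer to the player's draws.

All algorithms below have $p_j(t)>0$ and use the *estimated rewards*

$$\hat x_j(t)=\begin{cases}x_j(t)/p_j(t)&\text{if } j=i_t,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad \hat G_j(t)=\sum_{s=1}^t\hat x_j(s).$$

Given the past, the mean of $\hat x_j(t)$ is $p_j(t)\cdot x_j(t)/p_j(t)=x_j(t)$. Hence $\mathbf E[\hat G_j(T)]=G_j$.

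We write $\eta=\gamma/K$, and $W_t$ for the sum of the weights at the start of trial $t$.

## 3 An upper bound on the weak regret

Figure 1 shows the algorithm of [3] in this notation.

> **Algorithm Exp3**
>
> **Parameter:** $\gamma\in(0,1]$. Start with $w_1(1)=\dots=w_K(1)=1$.
>
> **In trial** $t=1,2,\dots$
>
> 1. Draw $i_t$ with probabilities $p_j(t)=(1-\gamma)\,w_j(t)/W_t+\eta$.
> 2. Observe $x_{i_t}(t)$ and put $w_j(t+1)=w_j(t)\,e^{\eta\hat x_j(t)}$ for every $j$.

Figure 1: The algorithm **Exp3** of Auer et al.

**Theorem 3.1** *For every $K\ge1$, every $\gamma\in(0,1]$, every horizon $T$ and every assignment of rewards,*

$$G_{\max}-\mathbf E[G_{\mathbf{Exp3}}]\le\gamma G_{\max}+(1-\gamma)\frac{K\ln K}{\gamma}.$$

Each term on the right is at most the corresponding term of (1), so (1) follows. Before giving the proof we record the tuned form of the bound.

**Corollary 3.2** *Let $K\ge 2$, let $g>0$ satisfy $g\ge G_{\max}$, and take $\gamma=\min\{1,\sqrt{(K\ln K)/g}\}$. Then*

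$$G_{\max}-\mathbf E[G_{\mathbf{Exp3}}]\le2\sqrt{gK\ln K}.$$

**Proof.** Both terms in Theorem 3.1 are at most $\sqrt{gK\ln K}$; the second vanishes when $\gamma=1$. □

**Proof of Theorem 3.1.** Fix a trial $t$ and write $p=p_{i_t}(t)$, $x=x_{i_t}(t)$ and $z=\eta x/p$. Only the weight of $i_t$ changes, and it is multiplied by $e^z$. By the definition of $p$, we have $(1-\gamma)w_{i_t}(t)/W_t=p-\eta$. Therefore

$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\;\le\;(p-\eta)(e^z-1)\;\le\;p(1-z)(e^z-1)\;\le\;pz\;=\;\eta x. \tag{2}$$

The three inequalities use, in order, $\ln u\le u-1$, $\;pz=\eta x\le\eta$, and $(1-z)e^z\le1$.

Now sum (2) over $t$ and divide by $\eta$. Since $W_1=K$ and $W_{T+1}\ge w_j(T+1)=e^{\eta\hat G_j(T)}$, every action $j$ satisfies

$$G_{\mathbf{Exp3}}\;\ge\;\frac{1-\gamma}{\eta}\ln\frac{W_{T+1}}{W_1}\;\ge\;(1-\gamma)\left(\hat G_j(T)-\frac{K\ln K}{\gamma}\right). \tag{3}$$

Let $j$ be the best action and take expectations. □

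**Remarks.** Inequality (3) holds for every sequence of draws. Probability enters only in the last sentence of the proof.

The cancellation in (2) has a simple meaning. From $(p-\eta)e^z\le p$ and $W_{t+1}\ge W_t$ we get

$$p_{i_t}(t)\ge(1-\gamma)\frac{w_{i_t}(t+1)}{W_{t+1}}.$$

Up to the factor $1-\gamma$, the played action already had the share of weight that it receives *after* its reward is seen. Uniform exploration thus buys one step of look-ahead, in the sense of the "be the leader" argument of Kalai and Vempala [8].

The coefficient of $\gamma G_{\max}$ cannot be replaced by an absolute constant below $1$. If one action always pays $1$ and the others pay $0$, exploration alone costs $(1-1/K)\gamma T$ in expectation, and $K$ and then $T$ may be taken large.

## 4 A bound on the weak regret at every horizon

Corollary 3.2 requires a bound $g$ in advance. In [3, Section 4] this requirement is removed by restarting **Exp3** in epochs. Because the right side of (2) is a reward the player has observed, we can instead tune $\gamma$ from the player's own return. This is the self-confident tuning of Auer, Cesa-Bianchi and Gentile [4], and we handle the varying rate as in [5, Section 3.1].

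Let $K\ge2$ and $L=K\ln K$. Let $S_t$ be the player's return after $t$ trials, with $S_0=0$, and put

$$b_t=\sqrt{\frac{L}{2(1+S_{t-1})}},\qquad \gamma_t=\frac{b_t}{1+b_t},\qquad\eta_t=\frac{\gamma_t}{K}.$$

In trial $t$, algorithm $A$ draws its action as in Figure 1, with parameter $\gamma_t$ and weights $\exp(\eta_t\hat G_j(t-1))$.

**Theorem 4.1** *For every horizon $T$ and every assignment of rewards,*

$$G_{\max}-\mathbf E[G_A]\le\sqrt{8(1+G_{\max})K\ln K}+K\ln K.$$

**Proof.** For $\lambda>0$ let

$$\Phi_t(\lambda)=\frac1\lambda\ln\Big(\frac1K\sum_{j=1}^K e^{\lambda\hat G_j(t)}\Big).$$

Inequality (2) concerns a single trial and holds for any positive weights. With parameter $\gamma_t$ it reads

$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le(1+b_t)(S_t-S_{t-1}).$$

By the power mean inequality, $\Phi_t$ is nondecreasing in $\lambda$. The rates $\eta_t$ are nonincreasing and $\Phi_0=0$, so summing gives, for every $j$,

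$$\hat G_j(T)-\frac{L}{\gamma_T}\le\Phi_T(\eta_T)\le S_T+\sum_{t=1}^T b_t(S_t-S_{t-1}).$$

Since $\sqrt{S_t}+\sqrt{S_{t-1}}\le2\sqrt{1+S_{t-1}}$, the $t$-th summand is at most $\sqrt{2L}\,(\sqrt{S_t}-\sqrt{S_{t-1}})$. Also $L/\gamma_T=L+\sqrt{2L(1+S_{T-1})}$. As $S_T=G_A$, we obtain

$$\hat G_j(T)\le G_A+L+\sqrt{8L(1+G_A)}.$$

Take $j$ to be the best action. By Jensen's inequality,

$$G_{\max}-\mathbf E[G_A]\le L+\sqrt{8L(1+\mathbf E[G_A])}.$$

If $\mathbf E[G_A]\le G_{\max}$, this proves the theorem. Otherwise the expected regret is negative. □

## 5 A bound on the weak regret with high probability

The proof of (2) uses only two properties of the multiplier $m=e^z$, namely $m\ge1$ and $(1-z)m\le1$. The largest such multiplier is $1/(1-z)$. Accordingly, for $\gamma<1$, let $B$ be the algorithm of Figure 1 with the update

$$w_j(t+1)=\frac{w_j(t)}{1-\eta\hat x_j(t)}.$$

The denominator is positive because $p_j(t)>\eta$. This is exponential weighting with logarithmic reward estimates, as in Audibert and Bubeck [2, Theorem 21]. The use of Markov's inequality below is the standard one for such estimates [2, 11].

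**Theorem 5.1** *Let $\gamma,\delta\in(0,1)$. For every horizon $T$ and every assignment of rewards, with probability at least $1-\delta$,*

$$G_{\max}-G_B\le\gamma G_{\max}+(1-\gamma)\frac{K\ln(K/\delta)}{\gamma}.$$

When $T>K\ln(K/\delta)$, the choice $\gamma=\sqrt{K\ln(K/\delta)/T}$ makes this at most $2\sqrt{KT\ln(K/\delta)}$.

**Proof.** Let $j$ be the best action. Then

$$\mathbf E\left[\frac1{w_j(t+1)}\,\middle|\,i_1,\dots,i_{t-1}\right]=\frac{1-\eta x_j(t)}{w_j(t)}\le\frac{e^{-\eta x_j(t)}}{w_j(t)},$$

so $\mathbf E[1/w_j(T+1)]\le e^{-\eta G_{\max}}$. By Markov's inequality, $W_{T+1}\ge w_j(T+1)\ge\delta e^{\eta G_{\max}}$ with probability at least $1-\delta$.

Inequality (2) holds with $1/(1-z)$ in place of $e^z$, so the first inequality of (3) holds for $B$. Substituting the bound on $W_{T+1}$ into it finishes the proof. □

## 6 The regret against a pool of strategies

Suppose that before trial $t$ each of $N$ experts recommends a distribution $\xi^k(t)$ over the actions, which may depend on $i_1,\dots,i_{t-1}$. The expected return of the best expert is

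$$\tilde G_{\max}=\max_k\mathbf E\Big[\sum_{t=1}^T\xi^k(t)\cdot x(t)\Big].$$

The algorithm **Exp4** of [3] keeps one weight per expert, initially $1$, and uses

$$p_j(t)=(1-\gamma)\sum_{k=1}^N\frac{w_k(t)}{W_t}\,\xi^k_j(t)+\eta,\qquad w_k(t+1)=w_k(t)\,e^{\eta\,\xi^k(t)\cdot\hat x(t)}.$$

Theorem 7.1 of [3] assumes that one expert always recommends the uniform distribution. That assumption serves only to bound the quadratic term, so we can omit it.

**Theorem 6.1** *For every $\gamma\in(0,1]$, every pool of $N$ experts, every horizon $T$ and every assignment of rewards,*

$$\tilde G_{\max}-\mathbf E[G_{\mathbf{Exp4}}]\le\gamma\tilde G_{\max}+(1-\gamma)\frac{K\ln N}{\gamma}.$$

**Proof.** Define $p$, $x$ and $z$ as in Section 3, and let $a_k=\xi^k_{i_t}(t)\in[0,1]$. The weight of expert $k$ is multiplied by $e^{a_kz}$, which by convexity is at most $1+a_k(e^z-1)$. Hence

$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\le(1-\gamma)\sum_{k=1}^N\frac{w_k(t)}{W_t}\,a_k(e^z-1)=(p-\eta)(e^z-1)\le\eta x,$$

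where the last step is taken from (2). Summing as in (3) gives, for every expert $k$,

$$G_{\mathbf{Exp4}}\ge(1-\gamma)\left(\sum_{t=1}^T\xi^k(t)\cdot\hat x(t)-\frac{K\ln N}{\gamma}\right).$$

Given the past, $\xi^k(t)\cdot\hat x(t)$ has mean $\xi^k(t)\cdot x(t)$. Take expectations for the best expert. □

## 7 The regret against sequences of actions

For a sequence of actions $j^T=(j_1,\dots,j_T)$, let $G_{j^T}=\sum_t x_{j_t}(t)$. Its *hardness* $H$ is one plus the number of $t<T$ with $j_{t+1}\ne j_t$. The algorithm **Exp3.S** of [3] has a second parameter $\alpha>0$. It is the algorithm of Figure 1 with the update

$$w_j(t+1)=w_j(t)\,e^{\eta\hat x_j(t)}+\frac{e\alpha}{K}W_t,$$

a form of the weight sharing of Herbster and Warmuth [7]. The next result implies [3, Theorem 8.1], which has $(e-1)\gamma T$ in place of $\gamma G_{j^T}$.

**Theorem 7.1** *For every $\gamma\in(0,1]$, every $\alpha>0$, every assignment of rewards and every sequence $j^T$ of hardness $H$,*

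$$G_{j^T}-\mathbf E[G_{\mathbf{Exp3.S}}]\le\gamma G_{j^T}+\frac K\gamma\big(H\ln(K/\alpha)+e\alpha T\big).$$

**Proof.** If $\alpha>1$, then $H\ln(K/\alpha)+e\alpha T\ge(e\alpha-\ln\alpha)T\ge T$, and the bound is trivial. So let $\alpha\le1$.

Sharing adds $e\alpha$ to $W_{t+1}/W_t$, and therefore adds at most $e\alpha$ to each upper bound in (2). Summing over trials,

$$(1-\gamma)\ln\frac{W_{T+1}}K\le\eta\,G_{\mathbf{Exp3.S}}+e\alpha T. \tag{4}$$

For a lower bound we follow the weights along $j^T$, as in [3]. Put $j_{T+1}=j_T$ and $v_t=w_{j_t}(t)$. If $j_{t+1}=j_t$, then $v_{t+1}\ge v_t\,e^{\eta\hat x_{j_t}(t)}$. In each of the other $H-1$ trials, since $\eta\hat x_{j_t}(t)\le1$,

$$v_{t+1}\ge\frac{e\alpha}KW_t\ge\frac\alpha K\,v_t\,e^{\eta\hat x_{j_t}(t)}.$$

Multiply these inequalities and use $v_1=1$, $W_{T+1}\ge v_{T+1}$ and $\alpha\le1$. This gives

$$\ln\frac{W_{T+1}}K\ge\eta\sum_{t=1}^T\hat x_{j_t}(t)-H\ln\frac K\alpha. \tag{5}$$

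Combine (4) and (5), divide by $\eta$ and take expectations. The theorem follows because $(1-\gamma)\ln(K/\alpha)\le\ln(K/\alpha)$. □
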